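# QUERY-EFFICIENT LEARNING OF GAUSSIAN MIXTURE MODELS FROM CORRUPTED LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-augmented algorithms for Gaussian mixture models consult a possibly erroneous label oracle on every sample, which costs $\Omega(d^2)$ queries per component in $d$ dimensions. We ask how many queries are needed when unlabeled samples are cheap. We show that nearly linearly many in $d$ suffice, even if a small constant fraction $\alpha$ of the labels is adversarial. Our algorithm runs in time polynomial in the dimension and the number $k$ of components, assumes no separation, and recovers the components to average total variation error $\mathcal O(\alpha\log\frac1\alpha)$. Both this error and the dependence on $d$ are optimal up to logarithmic factors. For error-free labels and well-conditioned uniform mixtures in high dimension, we determine the query complexity of reaching error $\varepsilon$ to be $\tilde\Theta(kd/\varepsilon^2)$. The covariances thus cost essentially no more advice than the means.

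## 1 INTRODUCTION

A Gaussian mixture model (GMM) is a distribution $\mathcal D=\sum_{j=1}^k w_jG_j$ on $\mathbb R^d$ with $G_j=\mathcal N(\mu_j,\Sigma_j)$. When the components overlap, recovering them from unlabeled data can take exponentially many samples in $k$ (Moitra & Valiant, 2010). Even density estimation has statistical query complexity $d^{\Omega(k)}$ (Diakonikolas et al., 2017). The recent density estimator of Chen & Kalavasis (2026) takes time $d^{\mathrm{poly}(k)\log(1/\varepsilon)}$ on general uniform mixtures.

**The cost of advice.** The paper *Learning-Augmented Learning of Gaussian Mixture Models* (henceforth LAGMM) gives the learner an oracle that predicts which component generated each sample. Its Theorem B.2 turns an oracle with error rate $\alpha$ into accuracy $\tilde{\mathcal O}(\alpha)$ in polynomial time, by labeling all samples and robustly fitting a Gaussian to each class. However, the oracle is typically a large model or a human annotator, and is the expensive resource. How often must it be asked?

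There are two reasons to expect the answer $d^2$. First, learning a Gaussian in total variation takes $\tilde\Omega(d^2)$ samples (Ashtiani et al., 2018). Second, under corruption, statistical query algorithms need nearly $d^2$ samples even for a constant-factor spectral approximation of the covariance (Diakonikolas et al., 2017). The usual semi-supervised remedy is to learn the components from unlabeled data and use labels only to name them (Castelli & Cover, 1995; Ratsaby & Venkatesh, 1995), but this runs into the barriers above. Indeed, for two symmetric spherical Gaussians, Ţifrea et al. (2023) show that combining the two kinds of data cannot improve on the better of the two separate rates.

### 1.1 OUR CONTRIBUTIONS

Throughout, all weights are at least $w$, and $I/\kappa\preceq\Sigma_j\preceq I$, where $k$, $w$ and $\kappa\geq 2$ are known. We write $\bar\alpha=\alpha\log\frac1\alpha$ and measure hypotheses $\widehat G_1,\dots,\widehat G_k$ by
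$$\mathrm{err}=\sum_j w_j\,d_{\mathsf{TV}}(G_j,\widehat G_j).$$

**Label oracle with errors.** Our main result uses the adversarial label oracle of LAGMM, recalled in Definition 2.1. The means are arbitrary, and $\kappa$ enters only through its logarithm.

**Theorem 1.1.** *Given a label oracle whose error rate $\alpha$ is at most a small absolute constant, there is an algorithm that makes*
$$d\cdot\mathrm{poly}\left(1/w,\ 1/\alpha,\ \log(d\kappa)\right)$$
*non-adaptive queries and uses $\mathrm{poly}(d,1/w,1/\alpha,\log\kappa)$ samples and time. With probability $0.9$, it outputs Gaussians with $d_{\mathsf{TV}}(G_j,\widehat G_j)=\mathcal O(\bar\alpha)$ for all $j$ outside a set of total weight $\mathcal O(\bar\alpha^2)$. In particular, $\mathrm{err}=\mathcal O(\bar\alpha)$. It also estimates the weights to $\ell_1$ error $\mathcal O(\alpha)$.*

To our knowledge, no published algorithm with running time polynomial in $k$ achieves this accuracy from $o(d^2)$ corrupted labels.

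The proof compares what the mixture can hide with what the oracle needs it to hide. Fourth moments of the unlabeled data expose a low-dimensional subspace. Outside this subspace, we show that unknown means of size $e$ can conceal a change in variance of only $\mathcal O(e^2)$, on average over the components. But to shift a robust mean estimate by $e\gg\bar\alpha$, the oracle needs a concealed change in variance of order $e^2/\alpha$. Repeated mean estimation therefore contracts the error to $\mathcal O(\bar\alpha)$. At that point, most covariances lie close to a known linear space whose dimension is nearly linear in $d$.

**Error-free oracle.** Without corruptions, we also obtain the right dependence on $k$ and $\varepsilon$.

**Theorem 1.2.** *Suppose the mixture is uniform, $\|\mu_j\|\le\kappa$ for all $j$, and the oracle makes no errors. There is an algorithm that makes*
$$\mathcal O(kd/\varepsilon^2)+\mathrm{poly}(k,\kappa,1/\varepsilon,\log d)$$
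*queries, uses $\mathrm{poly}(d,k,\kappa,1/\varepsilon)$ samples and time, and achieves $\mathrm{err}\le\varepsilon$ with probability $0.9$. The constant in the first term is absolute.*

**Lower bounds.** The following bounds hold regardless of running time, and allow $\exp(k^{\Omega(1)})$ unlabeled samples.

**Theorem 1.3.** *There are constants $c,C>0$ such that the following holds for $d\ge C$, $N\ge k\ge C\log^{10}N$, $k\geq 2$ and $\varepsilon,\alpha\le c$. Consider algorithms that receive $N$ samples and must succeed with probability $2/3$ on every uniform $k$-mixture with $\|\mu_j\|\le1$ and $I/2\preceq\Sigma_j\preceq I$.*

1. *Achieving $\mathrm{err}\le\varepsilon$ requires $ckd/(\varepsilon^2\log^{12}N)$ queries, even adaptive queries to an error-free oracle.*
2. *If $N\ge Ck\log k/\alpha^2$, then $\mathrm{err}\le c\alpha$ is impossible under error rate $\alpha$, even if every sample is queried.*
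3. *If the oracle instead returns at most two labels, always including the true one, then $\mathrm{err}\le c$ is impossible, even if every sample is queried.*

Part 3 shows that the list oracles of LAGMM cannot replace label oracles once separation is dropped.

**Relation to earlier techniques.** Partial clustering, followed by the use of Hermite tensors to locate covariances up to low-rank terms, is due to Bakshi et al. (2022), who treat constant $k$. Our clustering step adapts the spectral projections of Vempala & Wang (2002) and Chen et al. (2024). Our last step runs the iterative preconditioning of Cheng et al. (2019) inside a subspace. The new ingredients are Lemma 3.3, whose leading constant does not depend on $k$, and the contraction that it yields.

The lower bound uses the hidden-direction construction of Diakonikolas et al. (2017). Following Diakonikolas et al. (2025), we obtain equal weights from a theorem of Kane (2015). They show that equal weights and a common variance can match only $\mathcal O(\log k)$ Gaussian moments. We vary the variances and match $k^{\Omega(1)}$.

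## 2 MODEL

Notation and standard facts are collected in Appendix A. The oracle is that of Definition B.1 in LAGMM, except that we count its uses.

**Definition 2.1** (Label oracle). *Let $X$ be a set of independent samples from $\mathcal D$, and let $C_j\subseteq X$ be those drawn from $G_j$. An oracle with error rate $\alpha$ is a partition $P_1,\dots,P_k$ of $X$ with $|P_j\cap C_j|\ge(1-\alpha)\max(|P_j|,|C_j|)$ for every $j$. It may depend arbitrarily on $\mathcal D$, $X$ and the $C_j$, but not on the learner's coins. A query reveals the part that contains one sample.*

An *$\alpha$-corruption* of a multiset replaces at most an $\alpha$ fraction of its points. For $\delta\ge\alpha$, a multiset is *$(\alpha,\delta)$-stable* about $m$ if, after any deletion of at most an $\alpha$ fraction, its mean is within $\delta$ of $m$ and its second moment matrix about $m$ is within $\delta^2/\alpha$ of $I$ in operator norm. Multiplying $\alpha$ by a constant costs only a constant factor in $\delta$, as one sees by splitting the deleted set into pieces.

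**Theorem 2.2** (Theorems 1.3 and 1.8 in Diakonikolas et al. (2020)). *Let $\alpha$ be sufficiently small.*

1. *Suppose $S$ has a subset of $(1-\mathcal O(\alpha))|S|$ points that is $(\alpha,\delta)$-stable about $m$. Given $\alpha$, $\delta$ and any $\mathcal O(\alpha)$-corruption of $S$, a polynomial-time algorithm finds $m$ up to error $\mathcal O(\delta)$.*
2. *Suppose a distribution on $\mathbb R^r$ has mean $m$, covariance $I$, and $q$-th absolute central moments at most $\sigma_q^q$ in every direction, where $q\ge4$. With probability $1-\tau$, a sample of size $n\ge(r\log r+\log\frac1\tau)/\alpha^2$ has such a subset with $\delta=\mathcal O(\sigma_q\alpha^{1-1/q})$.*

We use this theorem in the following form.

**Lemma 2.3.** *Let $x$ be Gaussian, and let $\xi(x)\in\mathbb R^r$ be a feature map whose coordinates are polynomials of degree at most two. Suppose its covariance $\Gamma$ is nonsingular, and put $\rho=\|\Gamma-I\|$. With probability $1-\tau$ over $n\ge(r\log r+\log\frac1\tau)/\alpha^2$ samples, a polynomial-time algorithm* ROBUSTMEAN *estimates $\mathbb E\xi$ to error $\mathcal O(\bar\alpha+\sqrt{\alpha\rho})$ from every $\mathcal O(\alpha)$-corruption of them. It needs only an upper bound on $\rho$.*

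We say that a call to ROBUSTMEAN is *accurate* if it meets this error bound.

## 3 LABEL ORACLES WITH ERRORS

This section presents the algorithm behind Theorem 1.1. The proofs appear in Appendix C. We begin by converting random queries into corrupted samples.

**Lemma 3.1.** *Let $n\ge C\log(2k)/\alpha^2$. Order $X$ at random, query the first $\lceil4n/w\rceil$ points, and let $S_j$ be the first $n$ points with answer $j$. With probability $0.99$, each $S_j$ is a $3\alpha$-corruption of $n$ independent samples from $G_j$. These clean samples are independent of the unqueried points.*

Next, we use unlabeled data to split the mixture into groups with similar second moments. Components may remain arbitrarily thin after this step.

**Lemma 3.2.** *Let $\zeta\le(w/2d)^C$. From $\mathrm{poly}(d/w)$ unlabeled samples, in polynomial time and with probability $0.99$, we can partition $\mathbb R^d$ into at most $k$ efficiently testable regions, each with an invertible linear change of coordinates, such that:*

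- *Every $G_j$ has mass at least $1-\zeta$ in one region. We call the components of a region a group.*
- *In the coordinates of its region, each group has second moment matrix within $1/2$ of $I$ in Frobenius norm. Its components satisfy*
$$\|\mu_j\|^2\le K,\qquad\|Q_j\|_F\le K,\qquad\text{where }Q_j:=\Sigma_j+\mu_j\mu_j^\top-I,\tag{1}$$
*for a known $K=\mathrm{poly}(1/w)\log(1/\zeta)$ with $K\ge1/w$.*

We now fix a group and work in its coordinates. We renormalize its weights and write $\mathbb E_j$ for the weighted average over its components. For a subspace $Y\subseteq\mathbb R^d$, define
$$H=Y^\perp,\qquad a_j=\Pi_H\mu_j,\qquad M=\mathrm{span}\{a_j\},\qquad Z=H\cap M^\perp,\qquad\mathrm{res}(Y)=\left(\mathbb E_j\|a_j\|^4\right)^{1/4}.$$
Thus $\mathrm{res}(Y)$ measures how far $Y$ is from containing the means. Our main structural lemma says that the uncertainty about the covariances on $H$ is *quadratic* in this quantity.

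**Lemma 3.3.** *Assume (1) with $K\geq 1/w$, and let $\gamma\in(0,1)$. From $\mathrm{poly}(dK/\gamma)$ unlabeled samples of the group, in polynomial time and with probability $1-\frac1{100k}$, we can compute a subspace $W\subseteq\mathbb R^d$ and a space $U$ of symmetric matrices, both of dimension $\mathrm{poly}(K/\gamma)$, with the following property. For every subspace $Y\supseteq W$, there are numbers $\lambda_j$ satisfying*
$$\left(\mathbb E_j\lambda_j^2\right)^{1/2}\le3\,\mathrm{res}(Y)^2+4\gamma$$
*such that for every $j$:*

1. *$\|\Sigma_j^H-I_H\|\le\lambda_j$.*
2. *$\Sigma_j^H-I_H$ is within Frobenius distance $\lambda_j$ of $U^H=\{R^H:R\in U\}$.*
3. *$\|(\Sigma_j-I)\Pi_Z\|\le\gamma$. Moreover, $\Pi_H\Sigma_j\Pi_Y$ is within Frobenius distance $\gamma$ of a matrix with columns in $V+M$, where $V=\mathrm{span}\{\Pi_HRy:R\in U,\ y\in Y\}$.*

Part 1 drives the contraction, and part 2 cuts down the number of unknown parameters. Part 3 is needed only for Theorem 1.2.

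---

**Algorithm 1** Learning a GMM from few corrupted labels

---

1. Obtain $S_1,\dots,S_k$ as in Lemma 3.1.
2. Apply Lemma 3.2 to unqueried points. Assign label $j$ to the region that contains most of $S_j$.
3. For each region, perform Steps 4–7.
4. In the region's coordinates, compute $W,U$ from fresh unqueried points by Lemma 3.3 with $\gamma=\alpha^2$. Set $Y\leftarrow W$.
5. Repeat $\mathcal O(\log(K/\alpha))$ times: compute $\widehat a_j\leftarrow$ ROBUSTMEAN$(\Pi_{Y^\perp}S_j)$ for each label $j$ of the region, then set $Y\leftarrow Y+\mathrm{span}\{\widehat a_j\}$.
6. With $H=Y^\perp$, let $\mathcal V$ be the space of symmetric matrices $A$ with $A^H\in\mathrm{span}(I_H)+U^H$.
7. Transform $\mathcal V$ back to the original coordinates and add $I$ to it. Obtain each $\widehat G_j$ from $S_j$ and $\mathcal V$ by Lemma 3.5.

---

We first show that Steps 5 and 6 find a small space that nearly contains most of the covariances. Say that $\mathcal V$ *captures* $\Sigma$ if some $\Sigma'\in\mathcal V$ satisfies
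$$\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\|_F\le2\bar\alpha.$$
This property is invariant under linear changes of coordinates.

**Lemma 3.4.** *We have $\dim\mathcal V\le d\cdot\mathrm{poly}(K/\alpha)$. If all calls in Step 5 are accurate, then $\mathcal V$ captures $\Sigma_j$ for all but an $\mathcal O(\bar\alpha^2)$ fraction of the group's weight.*

We then show that a captured Gaussian can be learned using only low-dimensional features.

**Lemma 3.5.** *Let $G=\mathcal N(\mu,\Sigma)$ with $I/\kappa\preceq\Sigma\preceq I$. Let $\mathcal V$ be a known $r$-dimensional space that contains $I$ and captures $\Sigma$. There is a polynomial-time procedure that takes a $3\alpha$-corrupted sample from $G$ and makes $\mathcal O(\log(\kappa/\alpha))$ calls to* ROBUSTMEAN. *If these are accurate, it returns $\widehat G$ with $d_{\mathsf{TV}}(G,\widehat G)=\mathcal O(\bar\alpha)$. Its feature maps have dimension at most $\max(r,d)$ and belong to a set of size $(d\kappa/\alpha)^{\mathcal O(r)}$ determined by $\mathcal V$.*

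The oracle can influence which feature maps Algorithm 1 uses. However, the sample size in Lemma 2.3 is additive in $\log\frac1\tau$, so we can afford a union bound over all of them. This gives Theorem 1.1.

## 4 LOWER BOUNDS

We prove Theorem 1.3 by hiding directions in groups of equally weighted components whose mixture is almost exactly Gaussian. We need two known results.

**Theorem 4.1** (Theorem 4 in Kane (2015)). *Let $\nu$ be a Borel probability measure on a path-connected space. Let $\mathcal F$ be a $D$-dimensional space of bounded continuous functions of $\nu$-mean zero, with $D>0$. Suppose that $\sup f\le B\,|\inf f|$ for all $f\in\mathcal F$. Then for every integer $\ell>(D-1)(B+1)$, there are $\ell$ points on which every $f\in\mathcal F$ averages to zero.*

**Fact 4.2** (Mean value formula for the heat equation; Evans (2010), §2.3.2, rescaled). *Let $\mathcal E$ be the closure of $\{(a,b):0<b<1,\ a^2\le b\ln(1/b)\}$. Let $\nu$ be the probability measure on $\mathcal E$ with density $a^2/(2\sqrt{2\pi}\,b^2)$. Every polynomial $g$ with $\partial_bg+\frac12\partial_a^2g=0$ satisfies $\int g\,d\nu=g(0,0)$.*

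**Lemma 4.3.** *For $t\ge2$ and $\ell\ge Ct^{10}$, there are points $(a_i,b_i)\in[-1,1]\times[0,1]$, $i\in[\ell]$, such that $\frac1\ell\sum_i|a_i|=\Omega(1)$ and, for all $\sigma\in(0,1/4]$,*
$$\chi^2\Big(\tfrac1\ell\textstyle\sum_i\mathcal N(\sigma a_i,1-\sigma^2b_i)\ \Big\|\ \mathcal N(0,1)\Big)=\mathcal O(4^{-t}).$$

*Proof.* The set $\mathcal E$ is a convex body. Let $g$ be a polynomial of degree at most $t$ that is nonnegative on $\mathcal E$ and has maximum $1$ there. Markov's inequality for convex bodies (Wilhelmsen, 1974) gives $\|\nabla g\|=\mathcal O(t^2)$ on $\mathcal E$. Shrinking $\mathcal E$ toward the maximizer, we find a disc of radius $\Omega(t^{-2})$ inside $\mathcal E$ on which $g\ge1/2$. Since $\nu$ has density $\Omega(a^2)$, we get $\int g\,d\nu=\Omega(t^{-8})$.

Apply this to a multiple of $f-\inf f$, where $f$ has mean zero and degree at most $t$. It follows that Theorem 4.1 applies with $B=\mathcal O(t^8)$ and $D=\mathcal O(t^2)$. We obtain $\ell$ points that match all moments of $\nu$ up to degree $t$. In particular, $\frac1\ell\sum_i|a_i|\ge\int a^2d\nu=\Omega(1)$.

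Define polynomials $h_n$ by $e^{az-bz^2/2}=\sum_nh_n(a,b)z^n/n!$. They solve the equation in Fact 4.2, so $\sum_ih_n(a_i,b_i)=0$ for $1\le n\le t$. The Hermite polynomial $\mathrm{He}_n$ has mean $\sigma^nh_n(a,b)$ under $\mathcal N(\sigma a,1-\sigma^2b)$. By Parseval's identity and Jensen's inequality, the divergence is at most
$$\frac1\ell\sum_i\sum_{n>t}\frac{\sigma^{2n}h_n(a_i,b_i)^2}{n!}\le(2\sigma)^{2t}\max_i\chi^2\left(\mathcal N\left(\tfrac{a_i}2,1-\tfrac{b_i}4\right)\,\middle\|\,\mathcal N(0,1)\right)=\mathcal O(4^{-t}).\qquad\square$$

**Proof of Theorem 1.3:** Choose $t=\mathcal O(\log N)$ so that the bound in Lemma 4.3 is at most $10^{-4}/N$, and let $\ell_0=\mathcal O(t^{10})$ be the threshold in that lemma. Split $[k]$ into $g=\lfloor k/\ell_0\rfloor$ blocks with sizes in $[\ell_0,2\ell_0]$, and apply the lemma to each block. For unit vectors $v=(v_1,\dots,v_g)$, let $\mathcal D_v$ be the uniform mixture whose block $s$ consists of the Gaussians
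$$\mathcal N(\sigma a_iv_s,\ I-\sigma^2b_iv_sv_s^\top).$$
By convexity, $N\cdot\mathrm{KL}(\mathcal D_v\|\mathcal N(0,I))\le10^{-4}$. Projecting onto differences of means shows that the components of $\mathcal D_v$ and $\mathcal D_{v'}$ satisfy
$$\frac1k\sum_jd_{\mathsf{TV}}(G_j^v,G_j^{v'})=\Omega\Big(\frac\sigma g\sum_s\|v_s-v_s'\|\Big).\tag{2}$$
Let $p_v(\cdot|x)$ be the posterior distribution of the true label.

*Part 1.* By the Varshamov–Gilbert bound, there are $2^{gd/8}$ choices of $v\in\{\pm d^{-1/2}\}^{gd}$ at pairwise Hamming distance at least $gd/8$. Any two of them satisfy $\sum_s\|v_s-v_s'\|\ge\frac12\sum_s\|v_s-v_s'\|^2\ge g/4$. Take $\sigma$ to be a large constant times $\varepsilon$. By (2), a successful output then identifies $v$.

Compare the learner's view with a reference experiment in which samples are standard Gaussian and labels are independent and uniform. We may assume that no point is queried twice. By the chain rule, the KL divergence after $m$ queries is at most
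$$10^{-4}+m\cdot\mathbb E\max_{x\in X}\mathrm{KL}\big(p_v(\cdot|x)\,\|\,\mathrm{Unif}[k]\big).$$
Here $p_v(j|x)\propto e^{f_j}$, where $f_j$ is the log density ratio of $G_j^v$ to $\mathcal N(0,I)$ at $x$. For $j$ in block $s$, we have $|f_j|=\mathcal O(\sigma(1+\langle v_s,x\rangle^2))$. The inner divergence equals $\int_0^1u\,\mathrm{Var}_u(f)\,du\le\max_jf_j^2$, where the variance is taken under weights proportional to $e^{uf_j}$. Each $\langle v_s,x\rangle$ is $\mathcal O(1)$-subgaussian, so the expectation is $\mathcal O(\sigma^2\log^2N)$. Fano's inequality now gives $m\sigma^2\log^2N=\Omega(gd)$, as claimed.

*Part 2.* Take $\sigma$ to be a small constant times $\alpha$, so that $d_{\mathsf{TV}}(G_j^v,\mathcal D_v)\le\alpha/4$ for all $j$. Given $x$, the oracle reports a uniform label that is maximally coupled with the true label. Both labels equal $j$ with probability $(1-d_{\mathsf{TV}}(G_j^v,\mathcal D_v))/k$. By Chernoff bounds, Definition 2.1 holds with probability $0.99$; otherwise, let the oracle tell the truth. The views under $v$ and $-v$ are then within total variation distance $0.04$. By (2), the two targets are $\Omega(\alpha)$ apart, so no algorithm succeeds on both.

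*Part 3.* Take $\sigma=1/4$. Under $v$, the oracle returns the set consisting of the true label and an independent draw from $p_{-v}(\cdot|x)$. Under $-v$, it draws the second label from $p_v(\cdot|x)$. Given the samples, the lists have the same law in both cases. The two views are therefore within total variation distance $0.02$, while the targets are $\Omega(1)$ apart. $\square$

## CONCLUSION

Corrupted labels alone need quadratically many samples in $d$ to recover the components of a mixture, and unlabeled data alone can need exponentially many in $k$. Together they give nearly optimal accuracy, in polynomial time, from nearly linearly many queries in $d$. Three gaps remain. We do not know the optimal dependence on $k$ under corruption. At constant $\alpha$, Theorem 1.1 may miss components of total weight $\mathcal O(\bar\alpha^2)$. Finally, Theorem 1.2 matches the lower bound only when $d$ exceeds a polynomial in $k\kappa/\varepsilon$.

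## REFERENCES

- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. NeurIPS, 2018.
- A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC, 2022.
- V. Castelli, T. Cover. On the exponential value of labeled samples. Pattern Recognition Letters, 1995.
- S. Chen, A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.
- S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.
- Y. Cheng, I. Diakonikolas, R. Ge, D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT, 2019.
- L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
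- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
- I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee, T. Pittas. On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251, 2025.
- L. Evans. *Partial Differential Equations*, second edition. AMS, 2010.
- D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. Trans. AMS, 2015.
- LAGMM. Learning-augmented learning of Gaussian mixture models. Manuscript.
- A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.
- J. Ratsaby, S. Venkatesh. Learning from a mixture of labeled and unlabeled examples with parametric side information. COLT, 1995.
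- A. Ţifrea, G. Yüce, A. Sanyal, F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. NeurIPS, 2023.
- S. Vempala, G. Wang. A spectral algorithm for learning mixtures of distributions. FOCS, 2002.
- D. Wilhelmsen. A Markov inequality in several dimensions. J. Approx. Theory, 1974.

## A PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_H$ for orthogonal projection onto $H$. For a symmetric matrix $A$, we let $A^H$ denote $\Pi_HA\Pi_H$ viewed as an operator on $H$. Spaces of matrices carry the Frobenius inner product. The letter $C$ denotes a sufficiently large absolute constant. Running times count real arithmetic operations, with exact spectral decompositions.

**Fact A.1** (Hypercontractivity). *If $p$ is a polynomial of degree at most two in a Gaussian vector, with mean zero and variance one, then $(\mathbb E|p|^q)^{1/q}\le q$ for $q\ge2$. Consequently, $\Pr[|p|>C\log(1/\zeta)]\le\zeta$ for $\zeta\le1/2$.*

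**Fact A.2** (see Devroye et al. (2018)). *We have*
$$d_{\mathsf{TV}}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))=\mathcal O\left(\|\Sigma^{-1/2}(\mu-\mu')\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\right).$$

## B ERROR-FREE ORACLES

With exact labels, a single round of mean estimation suffices. To reach $kd$ queries, we estimate the covariances between $Y$ and $H$ jointly across components. By part 3 of Lemma 3.3, they involve at most $k$ unknown directions in total.

**Proof of Theorem 1.2:** It suffices to obtain error $\mathcal O(\varepsilon)$ for small $\varepsilon$. Apply Lemma 3.2 with $\zeta$ inverse polynomial in $dk\kappa/\varepsilon$, small enough that with probability $0.99$ no sample falls in the wrong region. Fix a group of $k'$ components. Its original second moment matrix is at most $2\kappa^2I$, so $\Sigma_j\succeq I/(4\kappa^3)$ in its coordinates. Enlarge $K$ so that $\Sigma_j\succeq I/K$, and apply Lemma 3.3 with $\gamma=\varepsilon^2/K^4$.

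Let $n=(d+D)/\varepsilon^2$, where $D$ is a sufficiently large polynomial in $K/\varepsilon$. Using $\mathcal O(kn)$ queries on fresh points, collect $3n$ samples per component. By the choice of $D$, the Gaussian concentration bounds below hold for all groups and components together with probability $0.99$.

*Means.* Let $\widehat\mu_j$ be the average of $n$ samples. Its Mahalanobis error is $\mathcal O(\varepsilon)$. Its Euclidean error is also $\mathcal O(\varepsilon)$, because $\mathrm{tr}\,\Sigma_j\le d+K\sqrt d$. Set $Y=W+\mathrm{span}\{\widehat\mu_j\}$. Then $\mathrm{res}(Y)=\mathcal O(\varepsilon)$, and hence $\mathbb E_j\lambda_j^2=\mathcal O(\varepsilon^4)$. Both $Y$ and $V$ have dimension $\mathrm{poly}(K/\varepsilon)$.

Scaled differences of the other samples give $n$ draws $(y,h)\in Y\oplus H$ from $\mathcal N(0,\Sigma_j)$. Conditionally on $h$, we have $y\sim\mathcal N(B_jh,\Omega_j)$, where
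$$B_j^\top=(\Sigma_j^H)^{-1}\Pi_H\Sigma_j\Pi_Y,\qquad\Omega_j\succeq I_Y/K.$$

*Structure of $B_j$.* Put $A_j=\Sigma_j^M\oplus I_Z$. Part 3 of Lemma 3.3 gives $\|\Sigma_j^H-A_j\|\le2\gamma$, so the inverses differ by at most $2\gamma K^2$. The map $A_j^{-1}$ has norm at most $K$ and preserves $V+M$. Also, $\|\Pi_H\Sigma_j\Pi_Y\|_F\le2K$ by (1). Using part 3 again, $B_j$ is within Frobenius distance $5\gamma K^3$ of a matrix with rows in $V+M$.

*Joint regression.* Let $\Gamma_j$ be the empirical second moment of $h$, and let $J=\{j:\Gamma_j\succeq I_H/2\}$. Since $\Gamma_j\succeq(1-\mathcal O(\varepsilon))\Sigma_j^H$, the set $J$ contains every $j$ with $\lambda_j\le1/4$.

Let $\widehat B_j$ be the least squares estimate of $B_j$, and let $\widehat\Omega_j$ be the unbiased residual covariance. Given the vectors $h$, these are independent. The latter is a normalized Wishart matrix with at least $n/2$ degrees of freedom, so
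$$\|\Omega_j^{-1/2}\widehat\Omega_j\Omega_j^{-1/2}-I_Y\|_F\le\varepsilon.$$
The former satisfies $\widehat B_j-B_j=\Omega_j^{1/2}\Xi_j(n\Gamma_j)^{-1/2}$, where $\Xi_j$ is a standard Gaussian matrix.

Stack the matrices $\widehat\Omega_j^{-1/2}\widehat B_j$, for $j\in J$, vertically into $\widehat\Theta$. Stack the matrices $\widehat\Omega_j^{-1/2}B_j$ into $\Theta$ in the same way. Given all $h$ and $\widehat\Omega_j$, the entries of $\widehat\Theta-\Theta$ form a centered Gaussian vector with covariance at most $(4/n)I$. There are at most $k\dim Y$ rows and $d$ columns, so
$$\|\widehat\Theta-\Theta\|=\mathcal O(\varepsilon),\qquad\|(\widehat\Theta-\Theta)\Pi_V\|_F\le\varepsilon.$$

By the structure of $B_j$, the matrix $\Theta(I-\Pi_V)$ is within Frobenius distance $\mathcal O(\gamma K^4)=\mathcal O(\varepsilon)$ of a matrix $\Theta_0$ of rank at most $k'$. Let $\Theta_1$ be the best rank-$k'$ approximation of $\widehat\Theta(I-\Pi_V)$. Then $\Theta_1-\Theta_0$ has rank at most $2k'$ and operator norm $\mathcal O(\varepsilon)$. Therefore $\widehat\Theta\Pi_V+\Theta_1$ is within Frobenius distance $\mathcal O(\sqrt{k'}\varepsilon)$ of $\Theta$. Multiplying its blocks by $\widehat\Omega_j^{1/2}$ gives matrices $\widetilde B_j$ with
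$$\sum_{j\in J}\|\Omega_j^{-1/2}(\widetilde B_j-B_j)\|_F^2=\mathcal O(k'\varepsilon^2).$$

*Output.* Let $\widetilde\Gamma_j=I_H+\Pi_{U^H}(\Gamma_j-I_H)$. If $\lambda_j\le1/4$, then part 2 of Lemma 3.3 and Fact A.1 give $\|\widetilde\Gamma_j-\Sigma_j^H\|_F\le\lambda_j+\varepsilon$. Let $\widehat G_j$ be the law of $\widehat\mu_j+(y,h)$, where $h\sim\mathcal N(0,\widetilde\Gamma_j)$ and $y\mid h\sim\mathcal N(\widetilde B_jh,\widehat\Omega_j)$. If this is undefined, output any Gaussian.

For $\lambda_j\le1/4$, apply Fact A.2 to the shift, the marginal of $h$, and the conditional law of $y$. This gives
$$d_{\mathsf{TV}}(G_j,\widehat G_j)=\mathcal O\left(\varepsilon+\lambda_j+\|\Omega_j^{-1/2}(\widetilde B_j-B_j)\|_F\right).$$
The remaining components make up an $\mathcal O(\varepsilon^4)$ fraction of the group. Averaging within each group, and then over groups, gives $\mathrm{err}=\mathcal O(\varepsilon)$. $\square$

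## C MISSING PROOFS FROM SECTIONS 2 AND 3

### C.1 WHAT UNLABELED DATA REVEALS

**Proof of Lemma 3.3:** Let $T$ be the fourth Hermite tensor of the group, that is, the symmetric tensor with
$$T(u,u,u,u)=\mathbb E_x\left[\langle u,x\rangle^4-6\|u\|^2\langle u,x\rangle^2+3\|u\|^4\right].$$
A univariate Gaussian with mean $a$ and second moment $m_2$ has fourth moment $3m_2^2-2a^4$. Hence
$$T(u,u,u,u)=\mathbb E_j\left[3(u^\top Q_ju)^2-2\langle\mu_j,u\rangle^4\right].\tag{3}$$
By polarization, $T$ acts on symmetric matrices as
$$T(A)=\mathbb E_j\left[\langle Q_j,A\rangle Q_j+2Q_jAQ_j-2(\mu_j^\top A\mu_j)\mu_j\mu_j^\top\right].\tag{4}$$

Let $\tau=(\gamma/2K)^C$. By Chebyshev's inequality, polynomially many samples give an empirical tensor with $\|\widehat T-T\|_F\le\tau$. Let $W$ be spanned by the left singular vectors of the $d\times d^3$ flattening of $\widehat T$ with singular value above $\tau$. Let $U$ be spanned by the eigenvectors of $\widehat T$, acting on symmetric matrices, with eigenvalue above $\tau$ in absolute value. Since $\|T\|_F\le5K^2$, both spaces have dimension at most $36K^4/\tau^2$. Moreover,
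$$\|T(u,\cdot,\cdot,\cdot)\|_F\le2\tau\|u\|\ \text{ for }u\perp W,\qquad\mathrm{dist}(T(A),U)\le2\tau\|A\|_F\ \text{ for all }A.\tag{5}$$
The rest of the proof is deterministic. Fix $Y\supseteq W$, and recall that $k\le1/w\le K$.

*Directions spanned by the residual means.* Let $u$ be a standard Gaussian vector in $M$. Then
$$\mathbb E(u^\top Q_ju)^2\ge2\|Q_j^M\|_F^2,\qquad\mathbb E\langle\mu_j,u\rangle^4=3\|a_j\|^4,\qquad\mathbb E\|u\|^4\le3k^2.$$
Since $M\perp W$, averaging (3) and using (5) gives
$$\mathbb E_j\|Q_j^M\|_F^2\le\mathrm{res}(Y)^4+\tau k^2\le\mathrm{res}(Y)^4+\gamma^2.\tag{6}$$

*Directions orthogonal to the means.* A unit vector $u\in Z$ is orthogonal to $W$ and to every $\mu_j$. Thus (3) and (5) give $\mathbb E_j|u^\top Q_ju|\le\sqrt\tau$. For any unit vector $y$, (4) and (5) give
$$\mathbb E_j\left[(u^\top Q_ju)(y^\top Q_jy)+2(y^\top Q_ju)^2\right]=T(u,u,y,y)\le2\tau.$$
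Hence $\mathbb E_j(y^\top Q_ju)^2\le2K\sqrt\tau$. Every weight is at least $1/K$, so
$$\|Q_j\Pi_Z\|\le\eta:=2K\tau^{1/4}\le\gamma\qquad\text{for every }j.\tag{7}$$

*From operator norm to Frobenius norm.* Write $Q_j=L_j^0+F_j$, where $L_j^0=\Pi_{Y+M}Q_j\Pi_{Y+M}$. Then $\|F_j\|_F\le K$, and $\|F_j\|\le2\eta$ by (7). For all $i$ and $j$,
$$\langle Q_i,F_j\rangle=\langle F_i,F_j\rangle,\qquad\mu_i^\top F_j\mu_i=0,\qquad\|Q_iF_jQ_i\|_F\le2\eta K^2.$$
Taking $A=F_j$ in (4) and (5), we find that $\sum_iw_i\langle F_i,F_j\rangle Q_i$ is within $5\eta K^2$ of $U$.

Let $\mathbf Q,\mathbf L,\mathbf F$ be the matrices whose columns are the vectorizations of $\sqrt{w_j}Q_j$, $\sqrt{w_j}L_j^0$ and $\sqrt{w_j}F_j$. The last bound implies
$$\|\Pi_{U^\perp}\mathbf Q\,\mathbf F^\top\mathbf F\|\le5\eta K^2.$$
Put $s=(\eta K^2)^{1/3}$, and let $\Pi$ project onto the eigenvectors of $\mathbf F^\top\mathbf F$ with eigenvalue above $s^2$. Then $\|\Pi_{U^\perp}\mathbf Q\Pi\|\le5s$ and $\|\mathbf F(I-\Pi)\|\le s$. Now decompose
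$$\mathbf Q=\Pi_U\mathbf Q\Pi+\mathbf L(I-\Pi)+\left[\Pi_{U^\perp}\mathbf Q\Pi+\mathbf F(I-\Pi)\right].$$
Dividing column $j$ by $\sqrt{w_j}$ gives
$$Q_j=R_j+L_j+E_j,\qquad R_j\in U,\quad\mathrm{range}(L_j)\subseteq Y+M,\quad\|E_j\|_F\le6s\sqrt K\le\gamma.\tag{8}$$
Right multiplication by $I-\Pi$ commutes with applying $A\mapsto A^H$ to each column, and it does not increase the Frobenius norm. Therefore
$$\mathbb E_j\|L_j^H\|_F^2\le\mathbb E_j\|(L_j^0)^H\|_F^2=\mathbb E_j\|Q_j^M\|_F^2.\tag{9}$$

*Conclusion.* Set
$$\lambda_j=\|a_j\|^2+\|Q_j^M\|_F+\|L_j^H\|_F+2\gamma.$$
The bound on $\mathbb E_j\lambda_j^2$ follows from (6), (9) and Minkowski's inequality. Since $\Sigma_j^H-I_H=Q_j^H-a_ja_j^\top$, part 1 follows from (7) and part 2 from (8). For part 3, note that $(\Sigma_j-I)\Pi_Z=Q_j\Pi_Z$ and
$$\Pi_H\Sigma_j\Pi_Y=\Pi_HR_j\Pi_Y+(\Pi_HL_j-a_j\mu_j^\top)\Pi_Y+\Pi_HE_j\Pi_Y.$$
The first term has columns in $V$, the second has columns in $M$, and the third has Frobenius norm at most $\gamma$. $\square$

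### C.2 REMAINING PROOFS

**Proof of Lemma 2.3:** Apply part 2 of Theorem 2.2 to $\Gamma^{-1/2}\xi$ with $q=\lceil\log(1/\alpha)\rceil$. By Fact A.1, we obtain an $(\alpha,\delta)$-stable subset with $\delta=\mathcal O(\bar\alpha)$. After multiplication by $\Gamma^{1/2}$, the two errors in the definition of stability are at most $\sqrt{1+\rho}\,\delta$ and $\rho+(1+\rho)\delta^2/\alpha$. Since $\delta^2=\mathcal O(\alpha)$, the resulting set is $(\alpha,\delta_*)$-stable with $\delta_*=\mathcal O(\bar\alpha+\sqrt{\alpha\rho})$.

To handle the unknown $\delta_*$, we use Lepski's rule. Run part 1 for each $\delta=2^i\bar\alpha$, up to twice the known upper bound on $\delta_*$. Return the estimate with the smallest $\delta$ that lies within $C\delta'$ of the estimate for every $\delta'>\delta$. The first grid value above $\delta_*$ passes this test, so the output has error $\mathcal O(\delta_*)$. $\square$

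**Proof of Lemma 3.1:** By Chernoff bounds, the queried points include at least $n$ points of each $P_j\cap C_j$. Take the first $n$ queried points of $C_j$ as the clean sample, padding with fresh draws if there are too few. These are independent draws from $G_j$, and they are independent of the unqueried points.

Now condition on $X$ and the oracle. We have $|P_j\cap C_j|\ge(1-2\alpha)|P_j\cup C_j|$. By Hoeffding's inequality for sampling without replacement, at least $(1-3\alpha)n$ of the first $n$ points of $P_j\cup C_j$ lie in the intersection, except with probability $e^{-2\alpha^2n}$. Each such point belongs both to $S_j$ and to the clean sample. $\square$

**Proof of Lemma 3.2:** We describe one step of a recursion on submixtures. Whiten by the empirical second moment matrix, so that the matrices $\theta_j=\Sigma_j+\mu_j\mu_j^\top$ satisfy $\|\mathbb E_j\theta_j-I\|_F\le1/2$. This takes $\mathrm{poly}(d/w)$ samples, because by linear invariance we may analyze it in the case $\mathbb E_j\theta_j=I$, where $\theta_j\preceq I/w$.

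After whitening, $\theta_j\preceq2I/w$. In particular $\|\mu_j\|^2\le2/w$, and for symmetric $A$ with $\|A\|_F=1$,
$$\mathrm{Var}_{G_j}(x^\top Ax)=2\|\Sigma_j^{1/2}A\Sigma_j^{1/2}\|_F^2+4\|\Sigma_j^{1/2}A\mu_j\|^2\le24/w^2.$$
Thus $\Phi=\mathbb E[xx^\top\otimes xx^\top]$ is the sum of $\mathbb E_j[\theta_j\otimes\theta_j]$, which has rank at most $k$, and a positive semidefinite operator of norm at most $24/w^2$. Estimate $\Phi$ to operator norm error $1$, and let $\Pi$ project onto the top $k$ eigenvectors of the estimate. Every unit $A\in\ker\Pi$ satisfies $w\langle\theta_j,A\rangle^2\le26/w^2$. Hence $\|\theta_j-\Pi\theta_j\|_F\le6w^{-3/2}$. By Fact A.1, a draw $x\sim G_j$ satisfies
$$\|\Pi(xx^\top)-\theta_j\|_F\le L:=Cw^{-3/2}\log(k/\zeta)\tag{10}$$
except with probability $\zeta/k$.

Draw $\mathrm{poly}(1/w)$ anchor points, so that every component supplies at least one. Join two anchors if their images under $x\mapsto\Pi(xx^\top)$ are within $4L$. Assign each point of $\mathbb R^d$ to the connected component of the anchor with the nearest image. Under (10), all anchors from $G_j$ are joined. A new draw from $G_j$ is within $2L$ of them, so its nearest anchor is joined to them as well.

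If the graph is connected, then all $\theta_j$ lie within $6kL$ of one another. In that case $\|\theta_j-I\|_F\le6kL+1$, and we stop. Otherwise, we recurse on each part with fresh samples. The recursion has depth at most $k$ and fewer than $2k$ steps. With $\mathrm{poly}(d/w)$ samples in total, all estimates succeed with probability $0.995$. By the choice of $\zeta$, with probability $0.995$ all anchors and routed samples satisfy (10), so that every step can be coupled with one that uses exact samples from its submixture. $\square$

**Proof of Lemma 3.4:** Each round adds at most $k$ dimensions to $Y$. Hence
$$\dim\mathcal V\le d\dim Y+\dim U+1\le d\cdot\mathrm{poly}(K/\alpha).$$

For the later union bound, we round each $\widehat a_j$ to the grid $(\alpha/d)\mathbb Z^d$, and replace it by zero if its norm exceeds $CK$. The replacement never affects an accurate call, since $\|a_j\|^2\le K$ and $\|\Sigma_j^H-I_H\|\le2K$. By part 1 of Lemma 3.3, an accurate call gives
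$$\|\widehat a_j-a_j\|=\mathcal O\big(\bar\alpha+\sqrt{\alpha\lambda_j}\big).$$
The next subspace $Y'$ contains both $\mu_j-a_j$ and $\widehat a_j$, so $\mathrm{dist}(\mu_j,Y')\le\|\widehat a_j-a_j\|$. Taking fourth moments over $j$ and using $\gamma=\alpha^2$, we obtain, for small $\alpha$,
$$\mathrm{res}(Y')=\mathcal O\left(\bar\alpha+\sqrt\alpha\,(\mathbb E_j\lambda_j^2)^{1/4}\right)=\mathcal O\left(\bar\alpha+\sqrt\alpha\,\mathrm{res}(Y)\right)\le\mathcal O(\bar\alpha)+\tfrac12\mathrm{res}(Y).$$
Initially $\mathrm{res}(W)\le\sqrt K$, so the final subspace has $\mathrm{res}(Y)=\mathcal O(\bar\alpha)$. Then $\mathbb E_j\lambda_j^2=\mathcal O(\bar\alpha^4)$. By Markov's inequality, $\lambda_j\le\bar\alpha$ outside a set of weight $\mathcal O(\bar\alpha^2)$.

Fix $j$ with $\lambda_j\le\bar\alpha$. Part 2 of Lemma 3.3 gives a symmetric operator $E$ on $H$ with $\|E\|_F\le\bar\alpha$ and $\Sigma_j^H-E\in I_H+U^H$. Define $B=\Sigma_j\Pi_H(\Sigma_j^H)^{-1}$, a map from $H$ to $\mathbb R^d$. It satisfies
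$$\Pi_HB=I_H,\qquad B^\top\Sigma_j^{-1}B=(\Sigma_j^H)^{-1}\preceq2I_H.$$
The first identity shows that $\Sigma_j-BEB^\top\in\mathcal V$. The second shows that $\|\Sigma_j^{-1/2}BEB^\top\Sigma_j^{-1/2}\|_F\le2\bar\alpha$. Thus $\mathcal V$ captures $\Sigma_j$. $\square$

**Proof of Lemma 3.5:** Pair the points at random and divide the differences by $\sqrt2$. This gives an $\mathcal O(\alpha)$-corrupted sample from $\mathcal N(0,\Sigma)$. We maintain a matrix $A_t\in\mathcal V$ and a known number $s_t$ such that
$$\Sigma\preceq A_t\preceq(1+s_t)\Sigma,$$
starting from $A_0=I$ and $s_0=\kappa$.

For a difference $x$, put $z=A_t^{-1/2}x$. Its covariance $S=A_t^{-1/2}\Sigma A_t^{-1/2}$ lies between $I/(1+s_t)$ and $I$. Let $\Pi_t$ project onto $A_t^{-1/2}\mathcal VA_t^{-1/2}$, and call ROBUSTMEAN with the feature map $\xi=\Pi_t(zz^\top)/\sqrt2$. Since $\mathrm{Var}(z^\top Rz)=2\|S^{1/2}RS^{1/2}\|_F^2$, the covariance of $\xi$ is within $\min(1,2s_t)$ of the identity. Since $\mathcal V$ captures $\Sigma$ and $\Sigma\preceq A_t$, we also have $\|S-\Pi_tS\|_F\le2\bar\alpha$. An accurate call therefore yields $\widehat\Sigma_t\in\mathcal V$ with
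$$\|A_t^{-1/2}(\widehat\Sigma_t-\Sigma)A_t^{-1/2}\|_F\le e_t:=C\left(\bar\alpha+\sqrt{\alpha\min(1,s_t)}\right).$$

Obtain $A_{t+1}$ by rounding $\widehat\Sigma_t+2e_tA_t$ to a fixed grid in $\mathcal V$, with Frobenius error at most $\alpha/\kappa$. Since $(\alpha/\kappa)I\preceq e_tA_t$, we have $\Sigma\preceq A_{t+1}\preceq\Sigma+4e_tA_t$. We may thus set $s_{t+1}=4e_t(1+s_t)$. Considering the cases $s_t\ge1$ and $s_t<1$ separately gives, for small $\alpha$,
$$s_{t+1}\le s_t/2+\mathcal O(\bar\alpha).$$

After $\mathcal O(\log(\kappa/\alpha))$ rounds, both $s_t$ and $e_t$ are $\mathcal O(\bar\alpha)$. Hence $\|\Sigma^{-1/2}\widehat\Sigma_t\Sigma^{-1/2}-I\|_F=\mathcal O(\bar\alpha)$. One more call, on the unpaired points with the feature map $A_t^{-1/2}x$, estimates $\mu$ to Mahalanobis error $\mathcal O(\bar\alpha)$. Fact A.2 then gives the total variation bound.

If some $A_t$ fails to satisfy $0\prec A_t\preceq2\kappa I$, or the final $\widehat\Sigma_t$ is not positive definite, the procedure stops and outputs an arbitrary Gaussian. This cannot happen under the hypotheses of the lemma. It ensures that, on any input, each feature map is determined by one of $(d\kappa/\alpha)^{\mathcal O(r)}$ grid points. $\square$

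**Proof of Theorem 1.1:** Run Algorithm 1 with $\zeta=(\alpha w/(d\log(2\kappa)))^C$. The total number of samples is a fixed polynomial in $d$, $1/w$, $1/\alpha$, $\log\kappa$ and $\log(1/\zeta)$. So for large $C$, with probability $0.99$ no sample falls in the wrong region. Together with Lemmas 3.1 and 3.2, this means that Step 2 assigns every label correctly and that Step 4 receives samples from the correct group. Lemma 3.3 then holds for all groups with probability $0.99$.

Condition on the unqueried points. This fixes the coordinate maps and the spaces $W$ and $U$, and it leaves the law of the clean labeled samples unchanged. Because of the rounding in Step 5, at most $\exp(\mathcal O(dk\log^2(dK/\alpha)))$ subspaces $Y$ can arise, whatever the oracle answers. Each of them determines one feature map for Step 5 and one space $\mathcal V$. By Lemmas 3.4 and 3.5, all feature maps that can arise lie in a fixed family $\mathcal F$ for which both $\log|\mathcal F|$ and the feature dimension are at most
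$$d\cdot\mathrm{poly}(K/\alpha,\log(d\kappa)).$$

Apply Lemma 2.3 to every component and every map in $\mathcal F$, with $\tau=1/(100k|\mathcal F|)$. For a suitable $n=d\cdot\mathrm{poly}(K/\alpha,\log(d\kappa))$, all calls are accurate with probability $0.99$. Lemmas 3.4 and 3.5 now give $d_{\mathsf{TV}}(G_j,\widehat G_j)=\mathcal O(\bar\alpha)$ outside an $\mathcal O(\bar\alpha^2)$ fraction of the weight of each group, and hence of the whole mixture. The number of queries is $\lceil4n/w\rceil$, as claimed.

Finally, Definition 2.1 gives $|P_j|=(1\pm\mathcal O(\alpha))|C_j|$. By Chernoff bounds, with probability $0.99$ the fraction of queries with answer $j$ is $(1\pm\mathcal O(\alpha))w_j$ for every $j$. These fractions estimate the weights to $\ell_1$ error $\mathcal O(\alpha)$. The failure probabilities sum to less than $0.1$. $\square$
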